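\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{C^*_{\max}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\supp}{\operatorname{supp}}

\title{Beating Graham's Bound in One Pass: Estimating the Makespan of Unit Jobs with Precedence Graphs of Bounded Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ unit jobs on $m$ identical machines. The precedence graph has constant depth $h$, and its arcs are read once, in topological order. Fu, Huo and Zhao gave streaming approximation schemes for $m=O(\epsilon n/h)$. For larger $m$ their method gives only Graham's bound $n/m+h$, which can be nearly twice the optimal makespan. We ask how much space is needed for a better estimate, and show that the answer is $n^{2-o(1)}$ bits but less than quadratic. For every $\epsilon>0$ there is a depth $h$ at which no $(2-\epsilon)$-estimate can be computed with $O(n^{2-\gamma})$ bits, for any $\gamma>0$. More generally, in this space Graham's bound has the best possible ratio at every value of $n/(mh)$, in the limit of large $h$. On the other hand, for every constant $h$, a randomized exponential-time algorithm computes a $(2-\frac1{13})$-estimate with $o(n^2)$ bits. For $h\ge27$, producing a schedule with this ratio needs $\Omega(n^2)$ bits.
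\end{abstract}

\section{Introduction}

The task graph of a large computation can have far more dependencies than tasks. A planner may be able to read these dependencies as they are generated without being able to keep them. Streaming algorithms model this situation: they scan the input once and must answer from what is left in a small memory. Often the first thing the planner wants to know is how long the computation will take.

Formally, we have a set $V$ of $n$ jobs, $m$ identical machines, and a directed acyclic graph $G=(V,E)$. An arc $\langle x,y\rangle$ means that $y$ may start only after $x$ has finished, and jobs are not preempted. The depth $dp_v$ of a job $v$ is the largest number of jobs on a path ending at $v$. The depth of $G$ is the largest depth of a job, and $\OPT$ denotes the optimal makespan. Unless stated otherwise all jobs have unit length, so our problem is $P\mid prec,\,dp_j\le h,\,p_j=1\mid C_{\max}$ with constant $h$.

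Graham~\cite{graham} showed that list scheduling has ratio at most $2$. For unit jobs and a graph of depth $h$, it is enough to schedule the jobs depth by depth, which gives
\begin{equation}\label{eq:graham}
\max\{n/m,\,h\}\le \OPT\le n/m+h .
\end{equation}
With $\lambda=n/(mh)$, the two sides differ by the factor $1+\min\{\lambda,1/\lambda\}$. Lenstra and Rinnooy Kan~\cite{lk} proved that ratios below $4/3$ are NP-hard. Svensson~\cite{svensson} proved hardness for every ratio below $2$, assuming the variant of the unique games conjecture due to Bansal and Khot~\cite{bk}. These results concern running time and give no lower bound on space.

Fu, Huo and Zhao~\cite{fhz} studied the problem in the streaming model, where either the depths are supplied or the arcs arrive in topological order. For processing times within a factor $c$ of each other, they obtained a $(1+\epsilon)$-approximation in $O(n)$ space or less, provided that $m\le 2\epsilon n/(3hc)$. Their later work~\cite{fhz26} treats sublinear time for independent jobs. If arcs arrive in arbitrary order, even topological sorting takes $\Omega(n^2)$ bits in one pass~\cite{cgmv}; see~\cite{gj} for recent multi-pass algorithms. Near-quadratic lower bounds for directed graphs are also known from graphs that hide which source reaches which sink~\cite{ckpssy}. Such hiding fails in topological order, where an algorithm can follow all paths from any sample of jobs.

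The algorithms of~\cite{fhz} use the arcs only to find the depths, and the condition on $m$ is what makes the depths sufficient. In this paper we drop the condition and ask: \emph{how much must a one-pass algorithm remember about the arcs in order to improve on~\eqref{eq:graham}?}

\subsection{New Contributions}

A \emph{$\rho$-estimate} is a number between $\OPT$ and $\rho\,\OPT$. Our results concern randomized one-pass algorithms, arcs in topological order, and constant depth.

\begin{enumerate}
\item For every $\epsilon>0$ there is a depth at which no $(2-\epsilon)$-estimate for unit jobs is possible with $O(n^{2-\gamma})$ bits, for any $\gamma>0$ (Theorem~\ref{thm:lower}). This is an unconditional counterpart, for space, of Svensson's theorem.

The same holds for the ratio $1+\min\{\lambda,1/\lambda\}-\epsilon$ when $n/(mh)$ is close to any prescribed $\lambda$. This identifies the right constant in the condition of~\cite{fhz} for unit jobs. By~\eqref{eq:graham}, $m\le\epsilon n/h$ suffices for a $(1+\epsilon)$-estimate. For $\epsilon<1$ and large $h$, relaxing this condition by any constant factor raises the space to $n^{2-o(1)}$.

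\item The lower bound for ratio $2-\epsilon$ cannot be raised to $\Omega(n^2)$. For unit jobs, every constant $h$ and every $m$, we compute a $(2-\frac1{13})$-estimate with $o(n^2)$ bits (Theorem~\ref{thm:upper}). The ratio does not depend on $h$. The algorithm takes exponential time, and its saving in space comes from the regularity lemma and is very small.

\item Two routine arguments show the limits of this algorithm. Producing a schedule with ratio below $2-2/h$ needs $\Omega(n^2)$ bits (Theorem~\ref{thm:search}). So does, for large enough $h$, an estimate with ratio below $2-\frac1{c+1}$ for processing times in $\{1,c\}$ (Theorem~\ref{thm:index}). In particular, at ratio $2-\frac1{13}$ and depth $h\ge27$, the makespan of unit jobs can be estimated in less space than is needed to find a schedule.
\end{enumerate}

Section~2 fixes the model and gives the two quadratic bounds. Section~3 proves the near-quadratic lower bound, Section~4 presents the algorithm, and Section~5 lists what remains open.

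\section{Complexity}

An algorithm knows $m$, $h$, the jobs and their processing times. Each arc appears once in the stream, and all arcs entering a job appear before any arc leaving it. The algorithm must succeed with probability at least $2/3$ on every stream. Space is counted in bits, and constants in asymptotic notation may depend on $h$. We write $[T]=\{1,\dots,T\}$, and \emph{slot} $t$ is the time interval $[t-1,t)$.

Our lower bounds allow unlimited time and free random bits. They hold even for the following restricted inputs, which have no transitive arcs.

\begin{definition}
A stream is \textbf{layered} if all depths are given in advance, every arc goes from some depth $d$ to depth $d+1$, and the jobs arrive in order of depth, each with all its incoming arcs.
\end{definition}

Storing the depths takes $O(n)$ bits and gives a schedule with ratio at most $2-1/h$. For producing schedules, this is nearly the best that subquadratic space can do.

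\begin{theorem}\label{thm:search}
For every $h\ge3$, a one-pass algorithm that outputs a schedule with ratio less than $2-2/h$ needs $\Omega(n^2)$ bits, even on layered streams of unit jobs.
\end{theorem}

\begin{proof}
Take a set $X$ of $(h-1)(m-1)$ sources and a set $Y$ of $m-1$ further jobs. The predecessors of each $y\in Y$ are the entries of an independent uniform tuple $\Gamma_y\in X^{m-1}$. At the end of the stream, a chain of $h-2$ jobs is attached after a uniform $y^*\in Y$. Then $\OPT=h$: one machine runs $y^*$ and the chain, while the others run $\Gamma_{y^*}$, the rest of $X$, and the rest of $Y$, in this order.

A schedule of makespan below $2h-2$ runs at most $(h-2)m$ jobs before $y^*$. For $m\ge(h-1)^2$ this number is at most $(1-1/h)|X|$. Fix the random bits so that the algorithm succeeds with probability at least $2/3$ on this distribution, and let $M$ be its memory before $y^*$ is revealed. For each $y$, the memory determines a set of at most $(1-1/h)|X|$ sources that contains all entries of $\Gamma_y$ with some probability $p_y$, and the $p_y$ have average at least $2/3$. Conditioning on whether this containment holds gives $I(\Gamma_y;M)\ge p_y(m-1)/h-1$. The tuples are independent, so the entropy of $M$ is at least $\sum_yI(\Gamma_y;M)=\Omega(m^2)=\Omega(n^2)$.
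\end{proof}

\begin{theorem}\label{thm:index}
For every integer $c\ge1$ and every $\rho<2-\frac1{c+1}$, there is a depth $h$ at which a one-pass $\rho$-estimate for processing times in $\{1,c\}$ needs $\Omega(n^2)$ bits, even on layered streams.
\end{theorem}

\begin{proof}
Choose $K$ with $K(2c+1)>\rho(K+1)(c+1)$. For $i\in[K]$, take a set $X_i$ of $m+1$ jobs of length $c$, a set $Y_i$ of $\lfloor m/K\rfloor$ unit jobs, and a unit job $z_i$, arriving in this order. One job of $X_i$ precedes all of $Y_i$. Among the other pairs in $X_i\times Y_i$, choose a uniform special pair $(x_i,y_i)$, and make each remaining pair an arc independently with probability $1/2$. The job $z_i$ follows $X_i\setminus\{x_i\}$. For $i<K$, both $y_i$ and $z_i$ precede all of $X_{i+1}$.

If every special pair is an arc, then $\OPT\ge K(2c+1)$. If none is, we can postpone all jobs $x_i$ and all sets $Y_i\setminus\{y_i\}$ to the end, so $\OPT\le(K+1)(c+1)$. Insert the special arcs one at a time. For some $i$, the algorithm detects the $i$-th insertion with advantage at least $1/(3K)$. Its memory after $Y_i$ therefore predicts a uniformly chosen one of $\Omega(n^2)$ independent fair bits with constant advantage. As in the standard bound for the Index problem, summing the mutual information over these bits proves the claim.
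\end{proof}

For unit jobs this argument stops at $3/2$. No argument that gives $\Omega(n^2)$ can approach $2$, by Theorem~\ref{thm:upper}, so the next section takes a different route.

\section{A Near-Quadratic Lower Bound for $P\mid prec,\,dp_j\le h,\,p_j=1\mid C_{\max}$}

As in Svensson's reduction~\cite{svensson}, our instances alternate wide layers with long chains. In the YES case they split into $Q$ almost independent parts that can be interleaved. In the NO case consecutive wide layers are joined by an expander, and they cannot overlap. We first analyze a communication game that hides the partition, and then embed the game in a layered stream. Combining a Fourier-analytic game with graphs made of induced matchings follows the work of Assadi, Khanna and Li~\cite{akl} on matching size; such graphs were brought to streaming by Goel, Kapralov and Khanna~\cite{gkk}.

\subsection{A Game with a Hidden Partition}

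Fix constants $Q\ge2$ and $J$, and let $N\to\infty$. A hidden vector $x\in\Z_Q^N$ is chosen uniformly. Each round $j\in[J]$ has two steps.
\begin{itemize}
\item[] \textbf{Step 1:} A player receives fresh independent uniform vectors $a_{j,1},\dots,a_{j,N}\in\Z_Q^N$. She appends to a public transcript a message of $S$ bits, which is a function of these vectors and of the transcript so far.
\item[] \textbf{Step 2:} A uniform index $b_j\in[N]$, a uniform function $\pi_j:[N]\to[N]$, and a vector $\beta_j\in\Z_Q^N$ are appended. In the YES case $\beta_j=a_{j,b_j}+x-x\circ\pi_j$. In the NO case $\beta_j$ is uniform and independent of everything before it.
\end{itemize}

This is an indexed variant of the implicit hidden partition problem~\cite{kksv}, for which Kapralov and Krachun~\cite{kk} proved a linear bound. Like them, we follow a Fourier spectrum from round to round. Our players speak before seeing $\pi_j$, which permits a short second-moment proof.

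For $z\in\Z_Q^N$, let $|z|$ be the size of its support, let $\chi_z(y)=e^{2\pi\mathrm i\,z\cdot y/Q}$, and let $\hat g(z)=\E_y\,g(y)\overline{\chi_z(y)}$. Let $\pi_*z$ be the vector obtained from $0$ by adding $z(u)$ at position $\pi(u)$ for every $u$. Then $\chi_z(x\circ\pi)=\chi_{\pi_*z}(x)$. We use the following consequence of the General Hypercontractivity Theorem.

\begin{fact}[{\cite[Chapter 10]{od}}]\label{fact:hyper}
For $1<p<2$ and every real function $g$ on a power of $\Z_Q$,
\[
\sum_z\Big(\frac{p-1}Q\Big)^{|z|}|\hat g(z)|^2\le\big(\E|g|^p\big)^{2/p}.
\]
\end{fact}

Let $s$ be a positive integer with $s=o(N)$. For a constant $C\ge1$, define
\[
\varphi_C(k)=\big((C/N)^{k'}\,k'!\big)^{1/2},\qquad\text{where }k'=\min\{k,s\}.
\]
For large $N$ this function is nonincreasing. It satisfies $\varphi_C(0)=1$ and
\begin{equation}\label{eq:ratio}
\varphi_C(k)/\varphi_C(k-1)\ge\min\{1,\sqrt{k/N}\}\qquad(k\ge1).
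\end{equation}

\begin{lemma}\label{lem:step}
Let $g:\Z_Q^N\to[0,2^s]$ satisfy $\E g\le1$, and let $\pi$ be a uniform function. Then, uniformly in $g$ and $v\in\Z_Q^N$,
\[
\sum_z|\hat g(z)|^2\;\E_\pi\,\varphi_C(|v-z+\pi_*z|)\le(1+o(1))\,\varphi_{32Q^2C}(|v|).
\]
\end{lemma}

\begin{proof}
Let $k=|v|$ and $i(z)=|\supp z\setminus\supp v|$.

We first bound the expectation over $\pi$. Add a nonzero value at a uniform position of a vector of weight $w$. The new weight $w'$ is $w+1$, except with probability $w/N$, in which case it is at least $w-1$. By~\eqref{eq:ratio}, for every integer $l\ge0$,
\[
\E\,\varphi_C(w'+l)\le\varphi_C(w+l+1)+\frac wN\,\varphi_C(w+l-1)\le2\varphi_C(w+l+1),
\]
where the term with $w/N$ is absent if $w=0$. The vector $v-z+\pi_*z$ arises from $v-z$ by $|z|$ independent additions of this kind. Apply the inequality to the last $\min\{|z|,s\}$ of them, in reverse order. Since $\varphi_C$ is constant from $s$ onwards, and $|v-z|+|z|\ge k+2i(z)$, we obtain
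\[
\E_\pi\,\varphi_C(|v-z+\pi_*z|)\le2^{\min\{|z|,s\}}\varphi_C(|v-z|+|z|)\le\varphi_{4C}(k+2i(z)).
\]

Next we bound $W_i=\sum_{z:\,i(z)=i}|\hat g(z)|^2$. We have $\sum_iW_i=\E g^2\le2^s$, and we claim that
\begin{equation}\label{eq:level}
W_i\le Q^k(4Qs/i)^i\qquad(0\le i<s),
\end{equation}
where the last factor is $1$ for $i=0$. Let $g_\xi$ be $g$ with the coordinates in $\supp v$ fixed to $\xi$, and let $\mu_\xi=\E g_\xi$. Parseval's identity gives $W_i=\E_\xi\sum_{|z'|=i}|\hat g_\xi(z')|^2$. Since $\E_\xi\mu_\xi\le1$, we have $\mu_\xi\le Q^k$, and hence $\E_\xi\mu_\xi^\theta\le Q^k$ for $1\le\theta\le2$. This settles $i=0$. For $i\ge1$, Fact~\ref{fact:hyper} with $p=1+i/s$ gives
\[
\sum_{|z'|=i}|\hat g_\xi(z')|^2\le(Qs/i)^i(2^i\mu_\xi)^{2/p},
\]
and averaging over $\xi$ proves~\eqref{eq:level}.

It remains to bound $\sum_iW_i\,\varphi_{4C}(k+2i)$. The terms with $k+2i\ge s$ contribute at most $2^s\varphi_{4C}(s)=\varphi_{16C}(s)$. This is $o(1)$, and it is also at most $\varphi_{8Q^2C}(k)$. For the other terms, $(k+2i)!/k!\le2^{k+2i}(2i)!\le2^k(4i)^{2i}$. By~\eqref{eq:level} they contribute at most
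\[
(\sqrt2\,Q)^k\,\varphi_{4C}(k)\sum_{i\ge0}(64CQs/N)^i=(1+o(1))\,\varphi_{8Q^2C}(k)
\]
if $k<s$, and there are no such terms if $k\ge s$. For $k=0$ the total is at most $1+o(1)$. For $k\ge1$ it is at most $(2+o(1))\varphi_{8Q^2C}(k)\le(1+o(1))\varphi_{32Q^2C}(k)$.
\end{proof}

\begin{lemma}\label{lem:game}
If $S=o(N^2)$, the YES and NO transcripts have total variation distance $o(1)$, uniformly over the players' strategies.
\end{lemma}

\begin{proof}
Choose $s=o(N)$ with $S/N+1=o(s)$. Let $f_j$ be the density of $a_{j,b_j}$ with respect to the uniform distribution, conditional on the earlier rounds, the $j$-th message and $b_j$. The vectors of round $j$ are fresh, so $f_j$ is the same function of the transcript in both cases, and conditioning on $x$ does not change it. The likelihood ratio of YES to NO is therefore
\[
\Lambda=\E_x\prod_{j=1}^Jf_j(\beta_j-x+x\circ\pi_j).
\]
The $N$ vectors of a round are independent, so the message carries at most $S/N$ bits of information about an average one. That is, $\E\log_2f_j(a_{j,b_j})\le S/N$. The negative part of this logarithm has expectation less than $1$, because $t\log_2(1/t)<1$ for $t>0$. By Markov's inequality, $\Pr[f_j(a_{j,b_j})>2^s]\le(S/N+1)/s=o(1)$.

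Let $g_j$ equal $f_j$ where $f_j\le2^s$, and $0$ elsewhere. Put
\[
F_j(x)=\prod_{i\le j}g_i(\beta_i-x+x\circ\pi_i),\qquad\Lambda'=\hat F_J(0)\le\Lambda .
\]
From now on expectations refer to the NO case. The mean of $\Lambda'$ is the YES probability that $f_j(a_{j,b_j})\le2^s$ for all $j$, which is $1-o(1)$.

Expanding $g_j$ in characters gives
\[
\hat F_j(v)=\sum_z\hat g_j(z)\,\chi_z(\beta_j)\,\hat F_{j-1}\big(v+z-(\pi_j)_*z\big).
\]
The pair $(\pi_j,\beta_j)$ is uniform and independent of $(g_j,F_{j-1})$. Averaging over $\beta_j$ removes the cross terms from $|\hat F_j(v)|^2$, so Lemma~\ref{lem:step} yields
\begin{align*}
\E\sum_v|\hat F_j(v)|^2\varphi_C(|v|)
&=\E\sum_v|\hat F_{j-1}(v)|^2\sum_z|\hat g_j(z)|^2\,\E_\pi\varphi_C(|v-z+\pi_*z|)\\
&\le(1+o(1))\,\E\sum_v|\hat F_{j-1}(v)|^2\varphi_{32Q^2C}(|v|).
\end{align*}
Apply this $J$ times, starting from $j=J$ and $C=1$. As $F_0=1$, we get $\E(\Lambda')^2\le1+o(1)$, and so $\E(1-\Lambda')^2=o(1)$. The total variation distance is $\E\max\{1-\Lambda,0\}\le\E|1-\Lambda'|=o(1)$.
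\end{proof}

\subsection{The Scheduling Instance}

We must encode the $N^2$ symbols of a player with little more than $N$ jobs, in such a way that one vector can be selected by later arcs alone. For this we use the following graphs.

\begin{fact}[Alon, Moitra and Sudakov {\cite[Theorem 2.6]{ams}}]\label{fact:ams}
For every $\theta>0$ and infinitely many $N$, there is a graph $H$ on $[N]$ with $\binom N2-o(N^2)$ edges that can be partitioned into induced matchings $M_1,\dots,M_t$, where $t\le N^{1+\theta}$.
\end{fact}

Fix $Q\ge4$ and such a graph. Let $B=\lceil N^{2\theta}\rceil$ and $m=\lfloor(1+1/Q)BN\rfloor$. Divide the $J=4Q^3(Q-1)$ rounds of the game into $Q-1$ consecutive \emph{phases} of $4Q^3$ rounds. The jobs are as follows, where $u\in[N]$, $r\in\Z_Q$ and $w\in[t]$.
\begin{itemize}
\item For $\ell\in[Q]$, \emph{layer} $\ell$ consists of $QN$ \emph{groups} $X_\ell(u,r)$ of $B$ jobs each, at depth $(\ell-1)Q+1$.
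\item For each round $j$ of phase $\ell$ there are \emph{gates} $y_j(w,r)$, at depth $(\ell-1)Q+2$.
\item For $\ell\ge2$, each group $X_\ell(u,r)$ has its own \emph{chain} of $Q-2$ jobs at the $Q-2$ preceding depths. The last job of the chain precedes the whole group.
\item At every depth $d$ except the last there is one \emph{backbone} job, which precedes all jobs of depth $d+1$. This makes the stated depths correct.
\end{itemize}
Round $j$ of phase $\ell$ adds two kinds of arcs, for every $r\in\Z_Q$.
\begin{enumerate}
\item[(a)] For every ordered pair $(u,b)$ with $\{u,b\}\in M_w$, all of $X_\ell(u,r)$ precedes $y_j(w,r+a_{j,b}(u))$.
\item[(b)] For every neighbor $u$ of $b_j$, with $\{u,b_j\}\in M_w$, the gate $y_j(w,r)$ precedes the first job of the chain of $X_{\ell+1}(\pi_j(u),r-\beta_j(u))$.
\end{enumerate}
Thus, for every neighbor $u$ of $b_j$, there are paths of $Q$ arcs from all jobs of $X_\ell(u,r)$ to all jobs of
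\begin{equation}\label{eq:link}
X_{\ell+1}\big(\pi_j(u),\;r+a_{j,b_j}(u)-\beta_j(u)\big).
\end{equation}
We call two such groups \emph{linked}. Only $O(t+N)=o(BN)$ jobs lie outside the groups, so $n=(1+o(1))Q^2BN$.

\begin{lemma}\label{lem:yes}
In the YES case, $\OPT\le Q^2$ with probability $1-o(1)$.
\end{lemma}

\begin{proof}
We first set aside a few groups. Let $Z_Q=\emptyset$. For $\ell<Q$, let $Z_\ell$ contain each $u$ such that, for some round $j$ of phase $\ell$, either $u$ is not a neighbor of $b_j$ or $\pi_j(u)\in Z_{\ell+1}$. The function $\pi_j$ is independent of $Z_{\ell+1}$, so $\E|Z_\ell|\le4Q^3(o(N)+\E|Z_{\ell+1}|)$. Hence $\sum_\ell|Z_\ell|=o(N)$ with probability $1-o(1)$.

Give every job a delay in $\{0,\dots,Q-1\}$. The group $X_\ell(u,r)$ and its chain get delay $0$ if $u\in Z_\ell$, and $(r-x(u))\bmod Q$ otherwise. Backbone jobs get delay $0$. A gate has at most one immediate successor; it gets the delay of that successor, or $Q-1$ if there is none.

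We claim that delays do not decrease along arcs. The only case to check is an arc of kind (a) into a gate $y_j(w,\cdot)$ that has a successor. Then $M_w$ contains an edge $\{u,b_j\}$. Since $M_w$ is induced, none of its vertices other than $u$ is a neighbor of $b_j$, and so their groups have delay $0$. The same is true for $u$ if $u\in Z_\ell$. If $u\notin Z_\ell$, then $\pi_j(u)\notin Z_{\ell+1}$, and the second index in~\eqref{eq:link} is $r-x(u)+x(\pi_j(u))$. The two linked groups then have the same delay, which proves the claim.

Run each job in the slot given by its depth plus its delay. This respects all arcs and uses $Q^2$ slots. Each slot contains at most $N$ groups $X_\ell(u,r)$ with $u\notin Z_\ell$. All other jobs together number $o(BN)$, so $m$ machines suffice.
\end{proof}

\begin{lemma}\label{lem:no}
In the NO case, $\OPT>2Q^2-4Q$ with probability $1-o(1)$. More precisely, every schedule then runs some job of layer $Q$ after slot $2Q^2-4Q$.
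\end{lemma}

\begin{proof}
With probability $1-o(1)$, every $b_j$ has at most $N/(2Q)$ non-neighbors. Condition on such a choice. Fix $N$ groups of layer $\ell$ and $N$ groups of layer $\ell+1$. The former have at least $N/Q$ distinct indices $u$; keep one group for each index. In every round of phase $\ell$, at least $N/(2Q)$ of these groups receive a link~\eqref{eq:link}. The targets of all these links are independent and uniform in layer $\ell+1$. So the two sets have no link with probability at most $(1-1/Q)^{2Q^2N}\le e^{-2QN}$. There are at most $Q\,4^{QN}$ choices of $\ell$ and the two sets. Hence, with probability $1-o(1)$, there is a link between every two such sets.

Consider any schedule. Let $s_\ell$ be the $N$-th smallest of the first slots of the groups of layer $\ell$, and let $e_\ell$ be the $N$-th largest of their last slots. The links give $s_{\ell+1}\ge e_\ell+Q$. At least $(Q-2)N$ groups run entirely in the slots $s_\ell,\dots,e_\ell$, so
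\[
e_\ell-s_\ell+1\ge\frac{(Q-2)BN}m\ge\frac{Q(Q-2)}{Q+1}>Q-3 .
\]
Thus $e_\ell\ge s_\ell+Q-3$, and $e_Q\ge1+Q(Q-3)+(Q-1)Q>2Q^2-4Q$.
\end{proof}

We can now prove the lower bound. The case $\lambda=1$ gives the ratio $2-\epsilon$.

\begin{theorem}\label{thm:lower}
For all $\lambda,\epsilon>0$ there is a depth $h$ with the following property. For every $\gamma>0$, no randomized one-pass algorithm with $O(n^{2-\gamma})$ bits computes a $(1+\min\{\lambda,1/\lambda\}-\epsilon)$-estimate for unit jobs. This holds even on layered streams of depth $h$ with $|n/(mh)-\lambda|\le\epsilon$.
\end{theorem}

\begin{proof}
Use the instance above with $\theta=\gamma/4$. Let $\lambda'=\max\{\lambda,1/\lambda\}$ and $P=\lfloor(\lambda'-1)Q^2\rfloor$. Append a job that follows all of layer $Q$. After it put $Pm$ independent jobs if $\lambda\ge1$, or a chain of $P$ jobs if $\lambda<1$. By Lemmas~\ref{lem:yes} and~\ref{lem:no}, with probability $1-o(1)$ the makespan is at most $Q^2+1+P$ in the YES case and more than $2Q^2-4Q+1+P$ in the NO case. As $Q$ grows, the quotient tends to $1+1/\lambda'$, and $\lim_{N\to\infty}n/(mh)$ tends to $\lambda$. Fix a large enough $Q$. The depth then depends only on $\lambda$ and $\epsilon$.

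Suppose that the algorithm exists. It distinguishes the two cases with advantage $1/3-o(1)$, and we fix its random bits so that this remains true. Present the jobs in a fixed order of nondecreasing depth, with the gates ordered by round. This is a layered stream. The arcs entering the gates of round $j$ depend only on the vectors of player $j$. Every arc that does not enter a gate depends only on triples $(b_i,\pi_i,\beta_i)$ of rounds whose gates have already arrived. The players can therefore simulate the algorithm, with player $j$ posting its memory after the gates of round $j$, and its output is a function of the transcript. The messages have
\[
O(n^{2-\gamma})=O\big(N^{(1+\gamma/2)(2-\gamma)}\big)=o(N^2)
\]
bits, which contradicts Lemma~\ref{lem:game}.
\end{proof}

\section{A Streaming Algorithm using Subquadratic Space}

Fix $h$. If $G$ has no arcs, then $\OPT=\lceil n/m\rceil$. If $n>2hm$, then $n/m+h$ is a $\frac32$-estimate. We may therefore assume that $n\le2hm$ and $2\le\OPT\le3h$.

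Following~\cite{fhz}, the algorithm first builds a sketch of the input and then computes from the sketch alone. By Theorem~\ref{thm:search} it cannot hope to find a good schedule. Instead it finds a \emph{plan}, which may violate arcs that have been forgotten, and it uses a random sample to verify that the plan could be repaired at moderate cost. There are too many plans to test them all on one sample. The main step is to show that, once the slots of a few sampled jobs have been guessed, a constant number of plans suffices.

Let $\delta=1/(400h^3)$, and let $H_2$ be the binary entropy function. Given a small constant $\zeta>0$, choose positive constants $\zeta_1$ and then $\gamma$ so that
\begin{equation}\label{eq:constants}
\zeta_1\ln(3h)<\delta^2\zeta,\qquad\gamma\le\zeta^2,\qquad 3hH_2(\gamma)/\zeta<\delta\zeta_1 .
\end{equation}

\subsection{The Sketch of the Input}

An \emph{induced matching} in a set $F$ of arcs is a family of arcs $\langle x_i,y_i\rangle\in F$ with $\langle x_i,y_j\rangle\notin F$ for all $i\ne j$. The next lemma is the standard argument of Ruzsa and Szemer\'edi~\cite{rs}. The regularity lemma was used earlier to save space in streams by Assadi, Behnezhad, Khanna and Li~\cite{abkl}, for matchings.

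\begin{lemma}\label{lem:reg}
For large $n$, every set $F$ of arcs has a subset $F'$ such that $|F\setminus F'|\le\gamma n^2$ and every induced matching in $F'$ has fewer than $\gamma n$ arcs.
\end{lemma}

\begin{proof}
View $F$ as a bipartite graph on two copies of $V$, and let $\epsilon=\gamma/8$. By the degree form of the regularity lemma~\cite[Theorem 1.10]{ks}, we can delete at most $6\epsilon n^2$ edges and $2\epsilon n$ vertices so that the rest splits into a bounded number of equal clusters, with no edges inside a cluster, and with every pair of clusters $\epsilon$-regular of density $0$ or more than $2\epsilon$. At most $8\epsilon n^2$ edges are lost in total. Let $F'$ be the remaining edges.

Suppose that $F'$ has an induced matching with at least $\gamma n$ edges. The clusters in which at most an $\epsilon$ fraction of the vertices is matched contain at most $2\epsilon n$ matched vertices. So some matching edge joins two other clusters. Their sets $X$ and $Y$ of matched vertices have size $\Omega(n)$, and by regularity they span more than $\epsilon|X||Y|>|X|$ edges. This is impossible for an induced matching.
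\end{proof}

The algorithm reads the arcs in batches of $\lceil\zeta n^2\rceil$, so there are at most $1/\zeta$ batches. In each batch $F$ it finds a set $F'$ as in Lemma~\ref{lem:reg} by deterministic exhaustive search. The arcs of $F'$ are \emph{dropped} and the others are \emph{kept}. Let $L(v,y)$ be the largest number of arcs on a path of $G$ from $v$ to $y$ whose last arc is dropped, or $-\infty$ if there is no such path.

\begin{definition}
Let $R_1$ and $R_2$ be samples of $\lceil\zeta_1n\rceil$ and $\lceil\zeta n\rceil$ jobs, all drawn independently and uniformly. The \textbf{sketch of the input} consists of the depths, the kept arcs, the dropped arcs entering $R_1\cup R_2$, and the values $L(v,y)$ for $v\in R_1\cup R_2$ and $y\in V$.
\end{definition}

The sketch can be computed in one pass. For each sampled $v$ we maintain the length $D(v,y)$ of the longest path seen so far from $v$ to $y$, starting from $D(v,v)=0$ and $-\infty$ elsewhere. When $\langle x,y\rangle$ arrives, $dp_x$ and $D(v,x)$ are already final, so we can update $dp_y$ and $D(v,y)$. If the arc is later dropped, we raise $L(v,y)$ to at least $D(v,x)+1$.

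For $Y\subseteq V$, let $\mathrm{In}(Y)$ be the set of tails of dropped arcs entering $Y$, and let $\mathrm{Out}(Y)$ be the set of heads of dropped arcs leaving $Y$.

\begin{lemma}\label{lem:few}
Each of the maps $\mathrm{In}$ and $\mathrm{Out}$ takes at most $2^{H_2(\gamma)n/\zeta}$ values.
\end{lemma}

\begin{proof}
Consider the dropped arcs of one batch, and take a minimal $Y_0\subseteq Y$ that has the same set of tails as $Y$. Every job of $Y_0$ has a tail that no other job of $Y_0$ has. These pairs form an induced matching, so $|Y_0|<\gamma n$. There are at most $2^{H_2(\gamma)n}$ such sets $Y_0$, and one set per batch determines $\mathrm{In}(Y)$. The proof for $\mathrm{Out}$ is symmetric.
\end{proof}

\subsection{Plans and Their Repair}

A \emph{guess} consists of an integer $2\le T\le3h$ and a slot $g(v)\in[T]$ for every job $v\in R_1$. From a guess and the sketch we compute, for every job, an earliest and a latest slot:
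\begin{align*}
r(y)&=\max\big(\{dp_y\}\cup\{g(v)+L(v,y):v\in R_1\}\big),\\
e(x)&=\min\big(\{T\}\cup\{g(y)-1:y\in R_1,\ \langle x,y\rangle\text{ dropped}\}\big).
\end{align*}
These in turn define
\[
d(v)=\min_{y\in V}\big(r(y)-L(v,y)\big),\qquad
q(y)=\max\big(\{1\}\cup\{e(x)+1:\langle x,y\rangle\text{ dropped}\}\big).
\]
The value $d(v)$ may be $+\infty$. The algorithm does not know $d$ and $q$ everywhere, but it can evaluate them on $R_2$.

\begin{definition}
A \textbf{plan} for a guess is a map $\psi:V\to[T]$ that puts at most $m$ jobs in each slot, increases strictly along the kept arcs, and satisfies $r\le\psi\le e$. For $t\in[T]$, let
\[
A_t(\psi)=\big\{y:\ \psi(y)=t\le d(y),\ \text{ and }\ (t>r(y)\ \text{ or }\ t\ge q(y))\big\}.
\]
\end{definition}

Let $k=\lfloor T/2\rfloor$. For $a\in\mathbb R^T$, define
\[
U(a)=T+\frac1m\Big(n-\sum_{i=1}^k\min\{a_{2i-1},a_{2i}\}\Big).
\]
The sum measures the saving over the bound $T+n/m$.

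\begin{lemma}\label{lem:repair}
For every guess and every plan $\psi$ for it, $\OPT\le U(|A_1(\psi)|,\dots,|A_T(\psi)|)$.
\end{lemma}

\begin{proof}
Write $A_t=A_t(\psi)$ and let $\tau=\min\{\psi,d\}$. Since $r(y)\ge dp_y>L(v,y)$, the values of $\tau$ lie in $[T]$. Every arc $\langle x,y\rangle$ satisfies $d(x)\le d(y)-1$. A kept arc also satisfies $\psi(x)\le\psi(y)-1$, and a dropped arc satisfies $d(x)\le r(y)-1\le\psi(y)-1$. Hence $\tau$ increases strictly along every arc of $G$. Note that $A_t\subseteq\tau^{-1}(t)$ and $|A_t|\le m$.

We claim that if $y\in A_{t+1}$, $\langle x,y\rangle\in E$ and $\tau(x)=t$, then $\psi(x)=t$. It is enough to show $\psi(x)\le t$, which is clear for a kept arc. For a dropped arc, $t\le d(x)\le r(y)-1$. The definition of $A_{t+1}$ then forces $t+1\ge q(y)\ge e(x)+1\ge\psi(x)+1$, as required.

Let $w_t=|\tau^{-1}(t)|$. We schedule the classes $\tau^{-1}(t)$ in order, two at a time. For odd $t<T$, we show that classes $t$ and $t+1$ need at most
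\begin{equation}\label{eq:pair}
2+\frac{w_t+w_{t+1}-\min\{|A_t|,|A_{t+1}|\}}m
\end{equation}
slots. If $w_t\le m$, they need at most $2+w_{t+1}/m$ slots, and $w_t\ge|A_t|$.

If $w_t>m$, run class $t$ in $\lceil w_t/m\rceil\ge2$ slots, all full except possibly the last. Put its jobs with $\psi=t$ in the first of these slots. By the claim, every job of $A_{t+1}$ is available in the last one, so we can fill that slot until it holds at least $|A_{t+1}|$ jobs. Then run the rest of class $t+1$. Apart from the shared slot and at most one final slot, all slots are full, which gives~\eqref{eq:pair}.

If $T$ is odd, the last class needs at most $1+w_T/m$ slots. Summing these bounds proves the lemma.
\end{proof}

\subsection{A Short List of Plans}

Fix a guess. For two plans $\psi$ and $\sigma$, define the vector $a(\psi,\sigma)$ by
\[
a_t(\psi,\sigma)=\big|\{v:\ \psi(v)=t,\ \text{ and }\ (\sigma(v)=t\ \text{ or }\ r(v)<t<\sigma(v))\}\big| .
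\]
A job counted here belongs to $A_t(\psi)$ whenever $q(v)\le\sigma(v)\le d(v)$. We say that $\psi$ \emph{serves} $\sigma$ if
\[
U(a(\psi,\sigma))\le2T-\frac{k^2}{3T}+\frac1{9T}.
\]
This relation can be evaluated from the sketch without using $R_2$. The proof of the next lemma is an energy increment in the style of Frieze and Kannan~\cite{fk}.

\begin{lemma}\label{lem:list}
There is a constant $K=K(T)$ such that every sequence $\psi_1,\dots,\psi_K$ of plans has indices $i<j$ for which $\psi_i$ serves $\psi_j$.
\end{lemma}

\begin{proof}
Since a plan exists, $n\le Tm$. Represent a plan $\psi$ by the vector $z(\psi)\in\mathbb R^{V\times[T]}$ that equals $(Tm)^{-1/2}$ at the positions $(v,\psi(v))$ and $0$ elsewhere. Its norm is at most $1$. Let $\eta=1/(72T^3)$ and $K>2^{1+4/\eta^4}$. We first find a distribution $\nu$ on $[K]$, with all probabilities below $1/2$, such that
\begin{equation}\label{eq:flat}
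\E_{i\sim\nu}\big|(z(\psi_i)-\bar z)\cdot b\big|\le\eta\qquad\text{whenever }\|b\|\le1,
\end{equation}
where $\bar z$ is the mean of $z(\psi_i)$ under $\nu$.

Start from the uniform distribution. If~\eqref{eq:flat} fails for $b$, let $\xi_i=\frac12(z(\psi_i)-\bar z)\cdot b\in[-1,1]$. Then $(1\pm\xi)\nu$ are distributions with means $\bar z\pm\Delta$, where $\Delta\cdot b=2\E\xi^2>\eta^2/2$. One of the two means has squared norm more than $\|\bar z\|^2+\eta^4/4$, and we pass to that distribution. This happens at most $4/\eta^4$ times, and each step at most doubles each probability. So the process ends with the required $\nu$.

Draw $i$ and $j$ independently from $\nu$. Let $a=a(\psi_i,\psi_j)$ and $\bar a=\E a$. We have
\[
\frac{a_t}{Tm}=\sum_vz(\psi_i)_{v,t}\sum_{t'\in I(v,t)}z(\psi_j)_{v,t'},
\]
where $I(v,t)$ is $\{t,\dots,T\}$ if $t>r(v)$, and $\{t\}$ otherwise. For fixed $i$, this is a linear function of $z(\psi_j)$ with at most $Tm$ nonzero coefficients, each equal to $(Tm)^{-1/2}$. After $z(\psi_j)$ is replaced by $\bar z$, it is a linear function of $z(\psi_i)$ with at most $n$ nonzero coefficients, each at most $(Tm)^{-1/2}$. Two applications of~\eqref{eq:flat} give $\E|a_t-\bar a_t|\le2\eta Tm$. By Markov's inequality, $\|a-\bar a\|_1\le8\eta T^2m=m/(9T)$ with probability at least $3/4$. Since $\Pr[i<j]>1/4$, some pair $i<j$ satisfies $U(a)\le U(\bar a)+1/(9T)$.

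It remains to show that $U(\bar a)\le2T-k^2/(3T)$. Form a set $S$ of $k$ slots by taking from each pair $\{2l-1,2l\}$ a slot with the smaller value of $\bar a$. For a plan $\psi$ drawn according to $\nu$, let
\[
p_v=\Pr[\psi(v)\in S,\ \psi(v)=r(v)],\qquad p'_v=\Pr[\psi(v)\in S,\ \psi(v)>r(v)].
\]
The job $v$ is counted in $\sum_{t\in S}a_t$ if $\psi_i(v)=\psi_j(v)=r(v)\in S$. It is also counted if both values lie in $S$ and $r(v)<\psi_i(v)\le\psi_j(v)$. So it is counted with probability at least $p_v^2+(p'_v)^2/2\ge(p_v+p'_v)^2/3$. Let $x=Tm-n\ge0$. Every plan puts at least $km-x$ jobs in $S$, so by the Cauchy--Schwarz inequality,
\[
\sum_{t\in S}\bar a_t\ge\frac{\max\{km-x,0\}^2}{3n}\ge\frac{k^2m^2-2kmx}{3Tm}\ge\frac{k^2m}{3T}-x .
\]
Hence $U(\bar a)\le T+(n+x)/m-k^2/(3T)=2T-k^2/(3T)$.
\end{proof}

\subsection{The Algorithm and Its Analysis}

\noindent\fbox{\begin{minipage}{0.97\textwidth}
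\textbf{Algorithm Estimate-Makespan}

Input: $n$, $m$, $h$, $\zeta$, and the arcs of $G$ in topological order.

Output: an estimate of the optimal makespan.
\begin{enumerate}
\item Draw $R_1$ and $R_2$. Read the stream and build the sketch of the input.
\item For every guess $(T,g)$:
\begin{enumerate}
\item Start with an empty list. Scan the plans in lexicographic order, and append each plan that is not served by a plan already on the list.
\item For every listed plan $\psi$ and every $t\in[T]$, let $\hat a_t$ be $n$ times the fraction of the sample $R_2$ that lies in $A_t(\psi)$. Compute $\lfloor U(\hat a)+k\delta n/m\rfloor$.
\end{enumerate}
\item Return the smallest value computed.
\end{enumerate}
\end{minipage}}
\medskip

By Lemma~\ref{lem:list}, each list has fewer than $K$ members. Applied to a constant sequence, the lemma also shows that each plan serves itself. So every plan is served by a member of its list. Fix an optimal schedule $\sigma:V\to[\OPT]$, and call the guess with $T=\OPT$ and $g=\sigma|_{R_1}$ \emph{correct}.

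\begin{lemma}\label{lem:sample}
With probability $1-o(1)$, both of the following hold.
\begin{enumerate}
\item[(i)] For the correct guess, $\sigma$ is a plan, and all but $2\delta n$ jobs satisfy $q(v)\le\sigma(v)\le d(v)$.
\item[(ii)] Every value $\hat a_t$ computed by the algorithm is within $\delta n$ of $|A_t(\psi)|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The feasibility of $\sigma$ gives $1\le r\le\sigma\le e\le T$, so $\sigma$ is a plan. The definitions also give $q(v)\le\sigma(v)\le d(v)$ for all $v\in R_1$.

For a fixed stream, $d$ is determined by the $T$ sets $\mathrm{In}(\{y:r(y)\le t\})$. Indeed, these sets determine, for every $x$, the least value of $r$ at the head of a dropped arc leaving $x$. Likewise $q$ is determined by the sets $\mathrm{Out}(\{x:e(x)\ge t\})$. By Lemma~\ref{lem:few}, each of $d$ and $q$ belongs to a family of at most $2^{3hH_2(\gamma)n/\zeta}$ functions that does not depend on the samples. If a member violates its inequality on more than $\delta n$ jobs, then $R_1$ misses all these jobs with probability at most $\exp(-\delta\zeta_1n)$. The union bound and~\eqref{eq:constants} prove (i).

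(ii) The guesses, the lists and the sets $A_t(\psi)$ do not depend on $R_2$, and there are $O((3h)^{\zeta_1n})$ such sets. By Hoeffding's inequality, each estimate fails with probability at most $2\exp(-2\delta^2\zeta n)$. The union bound and~\eqref{eq:constants} prove (ii).
\end{proof}

\begin{theorem}\label{thm:upper}
For every constant $h$, there is a randomized one-pass algorithm for $P\mid prec,\,dp_j\le h,\,p_j=1\mid C_{\max}$ that reads the arcs in topological order, uses $o(n^2)$ bits and exponential time, and returns a $(2-\frac1{13})$-estimate with probability $1-o(1)$.
\end{theorem}

\begin{proof}
We begin with the space. The current batch and the kept arcs are sets of at most $\lceil\zeta n^2\rceil$ pairs each, since $\gamma/\zeta\le\zeta$. Storing the gaps between consecutive pairs in sorted order takes $O(\zeta\log(1/\zeta)n^2)$ bits, and the exhaustive search in a batch fits in the same space. The data for the sampled jobs take $O(\zeta n^2)$ bits. Step~2 treats one guess at a time and needs $O(n)$ further bits. The hidden constants do not depend on $\zeta$. Letting $\zeta$ tend to $0$ slowly enough with $n$ gives $o(n^2)$ bits and keeps the error probability $o(1)$.

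For the ratio, assume the events of Lemma~\ref{lem:sample}. The function $U$ is nonincreasing in each coordinate, and it changes by at most $k\delta n/m$ if every coordinate changes by at most $\delta n$. By (ii), Lemma~\ref{lem:repair} and the integrality of $\OPT$, every computed value is at least $\OPT$.

Now take the correct guess and a listed plan $\psi$ that serves $\sigma$. By (i) and (ii), $\hat a_t\ge a_t(\psi,\sigma)-3\delta n$ for all $t$. Also $4k\delta n/m\le4Th\delta\le1/(9T)$. Therefore
\[
U(\hat a)+\frac{k\delta n}m\le U(a(\psi,\sigma))+\frac{4k\delta n}m\le2T-\frac{k^2-2/3}{3T}.
\]
Write the returned integer as $2T-j$. Then $3Tj\ge k^2-2/3$, and so $3Tj\ge k^2$ by integrality. As $T\ge2$, this gives $j\ge1$. It also gives $12j\ge(T-1)^2/T>T-2$, that is, $12j\ge T-1$. Hence $13j\ge T$, and the returned value is at most $(2-\frac1{13})\OPT$.
\end{proof}

\section{Conclusions}

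For unit jobs and large constant depth, a one-pass algorithm with $O(n^{2-\gamma})$ bits can guarantee essentially no better ratio than the formula $n/m+h$. The restriction on the number of machines in the schemes of~\cite{fhz} is therefore inherent. Just below quadratic space the situation changes: the makespan can be estimated within an absolute constant less than $2$, although no schedule of that quality can be produced.

We have not determined the best ratio attainable with $o(n^2)$ bits at all constant depths. For unit jobs it lies between $3/2$ and $25/13$. For processing times within a factor $c$ it is at least $2-\frac1{c+1}$, and we do not know whether it is below $2$ for every $c$. It is also open whether a constant number of passes allows a constant ratio below $2$ in $O(n^{2-\gamma})$ bits.

\end{document}
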